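# A short proof of the support recovery limits for random linear arrays

Claude

*Autonomous unpublished manuscript*

***Abstract*—Weng and Wang gave a necessary condition on the number of antennas for reliable direction-of-arrival estimation with a random linear array. We prove it with one application of Hölder's inequality and the pigeonhole principle. The model has $K$ sources on $N>K$ grid cells, independent uniform antenna positions and white Gaussian noise. The proof covers every estimator, in the worst case over signals, and gives a threshold at least as large as theirs. We also prove their sufficient condition: if the weakest amplitude is at least a fixed multiple of the noise level and $N-K\ge2$, then $O(K\log(N-K))$ antennas suffice for each fixed signal. The estimators used for this are the Lasso and least squares.**

## I. Introduction

When a few sources lie on a fine angular grid, finding their directions amounts to recovering the support of a sparse vector. For a random linear array the measurements are noisy Fourier samples. The main theorem of Weng and Wang [1, Theorem III.2] states that, with $M$ antennas, noise variance $\sigma^2$ and weakest amplitude $a=|\theta_{\min}|$, recovery is unreliable if

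$$M<\max\left\{K,\ \frac{\sigma^2\log((N-K)^2K)}{4K^2a^2}\right\}. \tag{1}$$

Their argument adapts that of Hormati et al. [2] for Gaussian matrices. It combines the Hammersley-Chapman-Robbins (HCR) bound [3], which concerns unbiased estimators, with approximate moments of column correlations and a tail inequality. Bounds for arbitrary estimators usually come from Fano's inequality followed by an entropy or divergence estimate. This is done in [4] for matrices with independent entries and in [5] for models that include antenna arrays. Venkataramanan and Johnson [6] replace Fano's inequality by a likelihood ratio test and a Rényi divergence bound.

In this paper we use one observation for both terms of (1). Adding a weak source only shifts a Gaussian vector. That vector is the noise when the source has little energy, and it is the vector of the other amplitudes when $M<K$. Hölder's inequality controls the effect of the shift, so the proof needs no entropy, tail inequality or column correlation. Two ingredients are borrowed. Fixing $K-1$ sources and moving the last is "restricted ensemble B" of [4], and comparing all hypotheses with one reference distribution is the strong converse method of [6], [7].

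Weng and Wang also state a sufficient condition [1, Theorem IV.3] and defer its proof to a technical report, which we have not consulted. We include a separate proof. The statement names no estimator. We use the Lasso and least squares, and we make no claim about the maximum likelihood estimator discussed in [1].

Section II fixes the model. Section III proves the main theorem, Section IV treats the sufficient condition, and Section V concludes.

## II. Problem Formulation

We keep the model of [1]. Let $1\le K<N$, and let the antenna positions $d_1,\dots,d_M$, measured in half wavelengths, be independent and uniform on $[0,N]$. The array output is

$$\mathbf y=F\boldsymbol\theta+\mathbf z,\qquad F_{m,n}=\exp\left(j2\pi c_nd_m/N\right), \tag{2}$$

where $c_n=n-N/2$ for $0\le n<N$, and $\mathbf z\sim\mathcal{CN}(0,\sigma^2\mathbf I)$ is independent of $F$. Each column $\phi_n$ of $F$ satisfies $\|\phi_n\|^2=M$. The first $k$ columns form a Vandermonde matrix with rescaled rows. Its nodes are almost surely distinct, so it has rank $M$ whenever $k\ge M$.

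Let $\mathcal C$ be the class of signals $\boldsymbol\theta\in\mathbb C^N$ with exactly $K$ non-zero entries, the smallest of modulus $a$. The signal is chosen before the array is drawn. Its support, listed in increasing order, is the vector $\mathbf s$. An estimator $\hat{\mathbf s}$ is any measurable function of $(F,\mathbf y)$ with values in $\mathbb R^K$, and it may depend on $K$, $a$ and $\sigma$.

Following [1], [2], recovery is *reliable* if $\|\hat{\mathbf s}-\mathbf s\|\to0$ as $N\to\infty$ for every choice of signals in $\mathcal C$. The mode of convergence will not matter: Section III rules out convergence in probability, and Section IV gives convergence in mean square. Logarithms are natural, and $L=N-K+1$.

## III. Necessary Condition

We first bound how much a shift can increase a Gaussian probability.

**Lemma III.1.** *Let $\mathbf g\sim\mathcal{CN}(0,\mathbf I)$. For every fixed vector $\mathbf v$ and Borel set $E$,*

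$$\mathrm P(\mathbf g+\mathbf v\in E)\le e^{\|\mathbf v\|^2/2}\,\mathrm P(\mathbf g\in E)^{1/3}. \tag{3}$$

*Proof:* Expanding the squares shows that the density $f(\mathbf x)\propto e^{-\|\mathbf x\|^2}$ of $\mathbf g$ satisfies

$$f(\mathbf x-\mathbf v)=e^{\|\mathbf v\|^2/2}f(\mathbf x)^{1/3}f(\mathbf x-\tfrac32\mathbf v)^{2/3}.$$

Integrate over $E$ and apply Hölder's inequality. ■

**Theorem III.1.** *Suppose that*

$$M<\max\left\{K,\ \frac{\sigma^2\log L}{2a^2}\right\}. \tag{4}$$

*Then every estimator satisfies*

$$p_*\triangleq\inf_{\boldsymbol\theta\in\mathcal C}\mathrm P\left(\|\hat{\mathbf s}-\mathbf s\|<\tfrac12\right)\le L^{-1/12}. \tag{5}$$

*In particular, recovery is unreliable under (1).*

*Proof:* Place sources with amplitudes $\mathbf b\in\mathbb C^{K-1}$ in cells $0,\dots,K-2$, and a source of amplitude $a$ in one of the $L$ remaining cells $n$. The output is $\mathbf y_0+a\phi_n$, where

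$$\mathbf y_0=B\mathbf b+\mathbf z,\qquad B=[\phi_0,\dots,\phi_{K-2}].$$

Given $F$, let $D_n$ be the set of outputs for which $\hat{\mathbf s}$ is at distance less than $1/2$ from $(0,\dots,K-2,n)$. These $L$ sets are disjoint. Hence, for any distribution of $\mathbf b$, we can fix an $n$ with $\mathrm P(\mathbf y_0\in D_n)\le1/L$.

*Case 1: $Ma^2/\sigma^2\le\frac12\log L$.* Take $\mathbf b=(a,\dots,a)$. Adding $a\phi_n$ shifts $\mathbf z/\sigma$ by a vector of squared length $Ma^2/\sigma^2$. Apply (3) given $F$, and average using the concavity of $t^{1/3}$:

$$p_*\le\mathrm P(\mathbf y_0+a\phi_n\in D_n)\le L^{1/4}L^{-1/3}=L^{-1/12}.$$

*Case 2: $M<K$.* Now $B$ has rank $M$, so $a\phi_i=B\mathbf u_i$ with $\mathbf u_i=aB^\dagger\phi_i$ for every $i$. Take $\mathbf b=R\mathbf g$, where $\mathbf g\sim\mathcal{CN}(0,\mathbf I)$ is independent of $(F,\mathbf z)$. Adding $a\phi_n$ shifts $\mathbf g$ by $\mathbf u_n/R$, and the signal lies in $\mathcal C$ unless some $|b_i|<a$. Apply (3) given $(F,\mathbf z)$, and average as before:

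$$\begin{aligned}
p_*-\mathrm P\left(\min_i|b_i|<a\right)&\le\mathrm P(\mathbf y_0+a\phi_n\in D_n)\\
&\le L^{-1/12}+\mathrm P\left(\max_i\|\mathbf u_i\|^2>\tfrac12R^2\log L\right).
\end{aligned}$$

Letting $R\to\infty$ gives (5).

Finally, $L\ge2$ gives $(N-K)^2K\le L^{K+1}\le L^{2K^2}$, so (1) implies (4). It also gives $L^{-1/12}<0.95$. Thus for each $N$ some signal has error at least $1/2$ with probability above $0.05$, and recovery is unreliable. ■

This completes the proof of the main theorem. The second term of (4) has lost the factor $K^2$ in the denominator of (1), and the worst-case failure probability tends to one when $N-K\to\infty$. The proof also applies to any fixed array with distinct positions in $[0,N)$.

An arbitrary estimator can be correct at one signal by guessing, so (5) must be a worst-case statement. For the unbiased estimators considered in [1], failure occurs at every signal. The following supplement is the HCR argument of [2], with a choice of sign in place of the tail inequality.

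**Theorem III.2.** *Fix an array with distinct positions in $[0,N)$, and assume (1). If $\hat{\mathbf s}$ is unbiased over $\mathcal C$ for this array, then $\mathrm{tr}[\mathrm{cov}(\hat{\mathbf s})]\ge1/4$ at every $\boldsymbol\theta\in\mathcal C$.*

*Proof:* If $M<K$, use the amplitudes $\mathbf b-\mathbf u_n$ in the construction above, with the entries of $\mathbf b$ fixed and large. Every $n$ then gives the same output $B\mathbf b+\mathbf z$, so no unbiased estimator exists.

Otherwise, form $\boldsymbol\theta'$ by moving a weakest source to an empty cell at distance at least $(N-K)/2$. By the parallelogram law, we can choose its sign so that $\|F(\boldsymbol\theta-\boldsymbol\theta')\|^2\le2Ma^2$. Put $\Delta=\|\mathbf s-\mathbf s'\|^2\ge1$. The coordinate sums of $\mathbf s$ and $\mathbf s'$ differ by at least $(N-K)/2$, so $(N-K)^2\le4K\Delta$. By (1), the likelihood ratio $\Lambda$ of $\boldsymbol\theta'$ to $\boldsymbol\theta$ satisfies

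$$\mathbb E_{\boldsymbol\theta}\Lambda^2=e^{2\|F(\boldsymbol\theta-\boldsymbol\theta')\|^2/\sigma^2}\le(4K^2\Delta)^{1/K^2}\le4\Delta.$$

Unbiasedness gives $\mathbf s'-\mathbf s=\mathbb E_{\boldsymbol\theta}[(\hat{\mathbf s}-\mathbf s)\Lambda]$. The Cauchy-Schwarz inequality then gives $\Delta\le4\Delta\,\mathrm{tr}[\mathrm{cov}(\hat{\mathbf s})]$. ■

## IV. Sufficient Condition

For a fixed signal, noiseless recovery from $O(K\log N)$ Fourier samples is due to Candès, Romberg and Tao [8]. Candès and Plan [9] treat noise using dual certificates built by the golfing scheme of Gross [10]. We follow their outline, but build the certificate one antenna at a time with a damped randomized Kaczmarz step [11]. This needs only the following scalar inequality.

**Lemma IV.1.** *(Freedman [12]) Let $Z_1,\dots,Z_M$ be real martingale differences with $|Z_m|\le H$ and conditional variances at most $v$. For $x>0$,*

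$$\mathrm P\left(\Big|\sum_mZ_m\Big|\ge x\right)\le2\exp\left(-\frac{x^2}{2(Mv+Hx/3)}\right).$$

Write $A=F/\sqrt M$, and let $\mathbf h_T$ denote $\mathbf h$ with its entries outside $T$ set to zero.

**Lemma IV.2.** *There is an absolute constant $c>0$ with the following property. Fix a unit vector $\mathbf u$ supported in a set $T$ with $|T|\le k$. With probability at least $1-6Ne^{-cM/k}$, all $\mathbf h\in\mathbb C^N$ satisfy*

$$|\mathbf u^*\mathbf h|\le10\|A\mathbf h\|+\frac{\|\mathbf h_{T^c}\|_1}{8\sqrt k}+e^{-M/(8k)}\|\mathbf h\|. \tag{6}$$

*Proof:* The rows $\mathbf f_m^*$ of $F$ are independent, and $\mathbb E\,\mathbf f_m\mathbf f_m^*=\mathbf I$. Starting from $\mathbf r_0=\mathbf u$ and writing $\rho_m=\|\mathbf r_m\|$, define

$$\eta_m=\frac1{k+M\rho_{m-1}/8},\qquad w_m=\eta_m\mathbf f_m^*\mathbf r_{m-1},\qquad\mathbf r_m=\mathbf r_{m-1}-w_m(\mathbf f_m)_T.$$

Each $\mathbf r_m$ is supported in $T$, and is non-zero because $\eta_m|T|<1$. The variable $X_m=|\mathbf f_m^*\mathbf r_{m-1}|^2/\rho_{m-1}^2$ lies in $[0,k]$. Given the earlier rows, it has mean $1$ and hence variance at most $k$. By Lemma IV.1,

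$$M/2\le\sum_mX_m\le3M/2 \tag{7}$$

except with probability $2e^{-cM/k}$.

Expanding the square gives $\rho_m^2\le\rho_{m-1}^2(1-\eta_mX_m)$, so $\rho_m\le\rho_{m-1}(1-\eta_mX_m/2)$. By the choice of $\eta_m$, the quantity $k\log\rho_m+M\rho_m/8$ therefore drops by at least $X_m/2$ at step $m$. It starts at $M/8$, so (7) gives $\rho_M\le e^{-M/(8k)}$. Also $|w_m|^2\le64X_m/M^2$, so (7) gives $\|\mathbf w\|\le10/\sqrt M$.

Put $\mathbf q=\sum_mw_m(\mathbf f_m)_{T^c}$. For $n\notin T$, the $m$th term of $q_n$ has conditional mean $\eta_m(\mathbf r_{m-1})_n=0$. Its modulus is at most $8\sqrt k/M$, and its conditional second moment is at most $64/M^2$. Apply Lemma IV.1 to the real and imaginary parts with $x=1/(16\sqrt k)$. This gives $\|\mathbf q\|_\infty\le1/(8\sqrt k)$ except with probability $4Ne^{-cM/k}$. The identity $\mathbf u=F^*\mathbf w-\mathbf q+\mathbf r_M$ now yields (6). ■

The next lemma is needed only when $K\log N>N$, which lies outside the sparse regime of main interest. It uses local polynomial approximation, as in work on the Logvinenko-Sereda theorem [13].

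**Lemma IV.3.** *There is an absolute constant $C$ such that, if $N\ge C$ and $M\ge CN$, then with probability at least $1-N^{-5}$ we have $\|F\mathbf h\|\ge N^{1/4}\|\mathbf h\|$ for all $\mathbf h$.*

*Proof:* Put $t_m=d_m/N$, $\ell=\lceil\frac1{16}\log N\rceil$ and $J=\lceil\pi e^{17}N/\ell\rceil$. Divide $[0,1]$ into $J$ equal intervals, and each interval into $4\ell$ equal pieces. The probability that some interval has $2\ell$ pieces containing no $t_m$ is at most $J2^{4\ell}e^{-M/(2J)}\le N^{-5}$ for large $C$. Otherwise, taking alternate occupied pieces, we find in each interval $\ell$ of the points $t_m$ with gaps at least $1/(4\ell J)$.

The function $\psi(t)=\sum_nh_ne^{j2\pi c_nt}$ satisfies $\psi(t_m)=(F\mathbf h)_m$ and $|\psi^{(\ell)}|\le(\pi N)^\ell\sqrt N\|\mathbf h\|$. Interpolate it on each interval $I$ at the chosen points. On $I$, the moduli of the Lagrange basis polynomials sum to at most

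$$\sum_{i=1}^{\ell}\frac{(4\ell)^{\ell-1}}{(i-1)!\,(\ell-i)!}=\frac{(8\ell)^{\ell-1}}{(\ell-1)!}\le(8e)^\ell.$$

The remainder formula, applied to the real and imaginary parts, bounds the interpolation error by

$$\frac{2(\pi N/J)^\ell\sqrt N}{\ell!}\|\mathbf h\|\le2e^{-16\ell}\sqrt N\|\mathbf h\|\le\tfrac12\|\mathbf h\|.$$

Thus $|\psi|\le(8e)^\ell\max_{t_m\in I}|\psi(t_m)|+\frac12\|\mathbf h\|$ on $I$. Taking norms in $L^2[0,1]$, where $\psi$ has norm $\|\mathbf h\|$, gives $\|\mathbf h\|\le2(8e)^\ell J^{-1/2}\|F\mathbf h\|$. Since $(8e)^\ell\le8eN^{1/5}$ and $J\ge N/\ell$, the coefficient is at most $N^{-1/4}$ for large $N$. ■

**Theorem IV.1.** *For each $\gamma>0$ there is a constant $C_\gamma$ with the following property. If $a\ge\gamma\sigma$, $N\ge C_\gamma$ and*

$$M\ge C_\gamma\min\{K\log N,\ N\}, \tag{8}$$

*then some estimator satisfies $\mathrm P(\hat{\mathbf s}\ne\mathbf s)\le N^{-4}$ and $\mathbb E\|\hat{\mathbf s}-\mathbf s\|^2\le1/N$ for every $\boldsymbol\theta\in\mathcal C$. If $N-K\ge2$, then $M\ge3C_\gamma K\log(N-K)$ implies (8).*

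*Proof:* We construct $\hat{\boldsymbol\theta}$ so that $\mathbf h=\hat{\boldsymbol\theta}-\boldsymbol\theta$ satisfies $\|\mathbf h\|_\infty<a/2$ with probability at least $1-N^{-4}$. Let $\hat{\mathbf s}$ list the positions of the $K$ entries of $\hat{\boldsymbol\theta}$ of largest modulus. On that event $\hat{\mathbf s}=\mathbf s$. The mean square bound follows because $\|\hat{\mathbf s}-\mathbf s\|^2\le N^3$ always.

*Case 1: $K\log N\le N$.* Put $\delta=a/10^4$, and let $\hat{\boldsymbol\theta}$ be the least-norm minimizer of the Lasso objective

$$\tfrac12\big\|\mathbf y/\sqrt M-A\mathbf v\big\|^2+\frac{4\delta}{\sqrt K}\|\mathbf v\|_1.$$

Let $S$ be the support set, and write $\alpha=\|A\mathbf h\|$ and $\beta=\|\mathbf h_{S^c}\|_1/\sqrt K$. Apply Lemma IV.2 with $k=K+1$ to each coordinate vector $\mathbf e_n$ with $T=S\cup\{n\}$, and to $\mathrm{sgn}(\boldsymbol\theta)/\sqrt K$ with $T=S$. For large $C_\gamma$, except with probability $N^{-5}$, all these vectors $\mathbf u$ satisfy

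$$|\mathbf u^*\mathbf h|\le10\alpha+\beta/8+\|\mathbf h\|_\infty/2.$$

The coordinate vectors give the first inequality below, and the second then follows:

$$\|\mathbf h\|_\infty\le20\alpha+\beta/4,\qquad|\mathrm{sgn}(\boldsymbol\theta)^*\mathbf h|\le\sqrt K\,(20\alpha+\beta/4). \tag{9}$$

Next put $\boldsymbol\xi=\mathbf z/\sqrt M$, and let $\Pi$ be the orthogonal projection onto the span of the columns indexed by $S$. Consider an orthonormal basis of this span, together with the vectors $(\mathbf I-\Pi)A\mathbf e_n$ for $n\notin S$. These are at most $N$ vectors of norm at most one, independent of $\boldsymbol\xi$. Their inner products with $\boldsymbol\xi$ all have modulus at most $\delta/\sqrt K$, except with probability $Ne^{-M\delta^2/(K\sigma^2)}\le N^{-5}$. In that case

$$|\boldsymbol\xi^*A\mathbf h|\le|(\Pi\boldsymbol\xi)^*A\mathbf h|+|\boldsymbol\xi^*(\mathbf I-\Pi)A\mathbf h_{S^c}|\le\delta(\alpha+\beta). \tag{10}$$

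Compare the objective at $\hat{\boldsymbol\theta}$ and at $\boldsymbol\theta$, using

$$\|\boldsymbol\theta+\mathbf h\|_1\ge\|\boldsymbol\theta\|_1-|\mathrm{sgn}(\boldsymbol\theta)^*\mathbf h|+\sqrt K\beta.$$

With (9) and (10), this gives

$$\tfrac12\alpha^2\le\delta(\alpha+\beta)+4\delta\left(20\alpha-\tfrac34\beta\right)=81\delta\alpha-2\delta\beta.$$

Hence $\alpha\le162\delta$ and $\beta\le81\alpha/2\le6561\delta$. By (9), $\|\mathbf h\|_\infty<5000\delta=a/2$.

*Case 2: $K\log N>N$.* Take the least squares estimate $\hat{\boldsymbol\theta}=F^\dagger\mathbf y$. Given an $F$ satisfying Lemma IV.3, each $h_n$ is a centered circular Gaussian of variance at most $\sigma^2/\sqrt N$. The failure probability is at most $N^{-5}+Ne^{-\gamma^2\sqrt N/4}\le N^{-4}$ for large $N$.

For the last assertion, if $N-K\ge\sqrt N$ then $K\log N\le2K\log(N-K)$. If $2\le N-K<\sqrt N$, then $K\ge N/2$, so $N\le3K\log(N-K)$. ■

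The case $N-K=1$, where the expression $K\log(N-K)$ vanishes, is covered by (8). The table gives the resulting orders of $M$ in the four regimes of [1], with $\sigma$ fixed.

| Regime | Necessary | Sufficient |
|---|---|---|
| $K=\Theta(N)$, $a=\Theta(1/K)$ | $N^2\log L$ | not treated |
| $K=\Theta(N)$, $a=\Theta(1)$ | $N$ | $N$ |
| $K=o(N)$, $a=\Theta(1/K)$ | $K^2\log N$ | not treated |
| $K=o(N)$, $a=\Theta(1)$ | $\max\{K,\log N\}$ | $K\log N$ |

## V. Conclusion

Both terms in the necessary condition of Weng and Wang follow from one inequality for a shifted Gaussian vector, since a weak source can be hidden either in the noise or in the other amplitudes. The resulting worst-case bound holds for every estimator. Their sufficient condition holds for each fixed signal whose weakest amplitude is at least a fixed multiple of the noise level, however strong the other sources are.
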